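\documentclass[12pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\Prop{\mathsf{Prop}}
\newcommand\Nat{\mathbb{N}}
\newcommand\Rat{\mathbb{Q}}
\newcommand\Int{\mathbb{Z}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\J{\mathsf{J}}
\newcommand\LPPOne{\mathsf{LPP_1}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\Sat{\mathsf{Sat}}
\newcommand\true{\mathsf{T}}
\newcommand\false{\mathsf{F}}
\newcommand\evid{\mathcal{E}}
\newcommand\vc[1]{\boldsymbol{#1}}

\title{A Short Proof of the Complexity of\\ Probabilistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kokkinis showed that satisfiability in the probabilistic justification logic $\PPJ$, taken without the sum operator and with the maximal constant specification, is $\pspace$-complete. We give a short proof that needs no tableaux, no small model property, no bound on the solutions of linear systems and no unification algorithm. The only results it imports are Savitch's theorem and the hardness of quantified Boolean formulas.
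\end{abstract}

\section{Introduction}

Probabilistic logic has formulas $P_{\geq s}A$, which bound the probability of $A$ from below~\cite{orm}. Justification logic has formulas $t:A$, which say that the term $t$ is evidence for $A$~\cite{art}. The logic $\PPJ$ of Kokkinis, Ognjanovi\'c and Studer~\cite{kos} allows the two constructions to be nested freely. Kokkinis~\cite{kok17} proved that its satisfiability problem is $\pspace$-complete. We reprove this theorem in the same setting: models are measurable and finitely additive, there is no operator $+$ on terms, and every constant justifies every axiom.

The upper bound of~\cite{kok17} has four ingredients. They are a theorem on sparse solutions of small bit size for linear systems, a small model property derived from it, a tableau calculus, and an extension of unification to the probabilistic axiom schemata. For all but the tableaux it refers to the thesis~\cite{kok16}. The lower bound uses the small model property again, together with the hardness and the finite model property of the modal logic $\mathsf{D}$. The tableau method, which was suggested by Fagin and Halpern~\cite{fh}, is worked out in detail in~\cite{kok18}. For probabilistic logic without justifications, Schr\"oder and Pattinson~\cite{sp} use a recursion on modal depth instead of tableaux. We use a recursion of the same shape, but theirs still rests on a small model property for a single modal step.

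Our main observation is that small solutions are not needed. After scaling, a solution of a homogeneous linear system is a list of columns with a suitable sum. However long the list is, spreading the copies of each column evenly through it keeps all partial sums within polynomially many bits. Solvability thus becomes a reachability problem. This one argument handles both the probabilities in a model and the numerical side conditions of the axioms. Unification is replaced by trying all ways of identifying unknowns, and hardness is proved directly. In return we give up the small model property of~\cite{kok17}, which is not part of the complexity theorem.

Several of the ideas have earlier sources. Eisenbrand and Weismantel~\cite{ew} solve integer programs by searching a graph of partial sums, which they bound with the Steinitz lemma. The even spreading gives a much weaker bound, but it suffices here. Savitch's algorithm is a known way to save space in integer programming~\cite{rw}, and Tobies~\cite{tob} uses counters to visit exponentially many modal successors. Least evidence functions and their derivations come from~\cite{mkr,kuz,kru}, and the treatment of side conditions as linear systems from~\cite{kos,kok16}. Our test for equations between formulas is a form of the classical description of unifiability by acyclic equivalence relations~\cite{pw}. The hardness reduction is a variant of those in~\cite{lad,ss}.

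We use the following two results without proof.
\begin{itemize}
\item Reachability in a directed graph whose vertices are encoded by $\ell$ bits can be decided deterministically in space $O(\ell^2)$ plus the space for testing one edge (Savitch~\cite{sav}).
\item It is $\pspace$-hard to decide the truth of a closed formula $Q_1p_1\cdots Q_mp_m\,\varphi$, where $Q_i\in\{\forall,\exists\}$ and $\varphi$ is propositional (Stockmeyer and Meyer~\cite{sm}).
\end{itemize}

\section{Probabilities over Classical Propositional Logic}

The formulas of the logic $\LPPOne$~\cite{orm} are given by
\[
A ::= p \mid \lnot A \mid A\land A \mid P_{\geq s}A ,
\]
where $p$ belongs to a countably infinite set $\Prop$ and $s\in\Rat\cap[0,1]$ is a fraction written in binary. The connectives $\lor$ and $\to$ are the usual abbreviations. Further, $P_{<s}A$ stands for $\lnot P_{\geq s}A$, and $P_{\leq s}A$ for $P_{\geq 1-s}\lnot A$. Table~\ref{tab:ax} lists the axioms. They concern us only because they enter the semantics of justifications in Section~\ref{sec:just}. The derivation rules play no role.

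\begin{table}[ht]
\centering
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{|c l|}
\hline
$\mathsf{(P)}$ & a fixed finite list of schemata axiomatizing propositional logic\\
$\mathsf{(PI)}$ & $P_{\geq 0}A$\\
$\mathsf{(WE)}$ & $P_{\leq r}A\to P_{<s}A$, for $r<s$\\
$\mathsf{(LE)}$ & $P_{<s}A\to P_{\leq s}A$\\
$\mathsf{(DIS)}$ & $P_{\geq r}A\land P_{\geq s}B\land P_{\geq 1}\lnot(A\land B)\to P_{\geq\min(1,r+s)}(A\lor B)$\\
$\mathsf{(UN)}$ & $P_{\leq r}A\land P_{<s}B\to P_{<r+s}(A\lor B)$, for $r+s\leq 1$\\
\hline
\end{tabular}
\caption{\label{tab:ax}The axiom schemata of $\LPPOne$}
\end{table}

\begin{definition}[Model]
A \emph{model} $M$ consists of a non-empty set $U$ of worlds and, for each $w\in U$, a valuation $v_w:\Prop\to\{\true,\false\}$, a non-empty set $W_w\subseteq U$, an algebra $H_w$ of subsets of $W_w$, and a finitely additive probability measure $\mu_w$ on $H_w$.
\end{definition}

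\begin{definition}[Satisfaction]
Write $[A]_w=\{w'\in W_w\mid M,w'\models A\}$. The connectives have their classical meaning, and
\[
M,w\models p \iff v_w(p)=\true,\qquad
M,w\models P_{\geq s}A \iff \mu_w([A]_w)\geq s .
\]
The model is \emph{measurable} if $[A]_w\in H_w$ for all $A$ and $w$. A formula is \emph{satisfiable} if it holds at some world of a measurable model.
\end{definition}

We need two ways of building measurable models. First, every valuation gives a model with a single world. Second, let $w_1,\dots,w_k$ be worlds of measurable models $M_1,\dots,M_k$, and let $\lambda_1,\dots,\lambda_k\geq0$ have sum $1$. Take the disjoint union of the $M_i$ and add a world $w$ with any valuation, with $W_w=\{w_1,\dots,w_k\}$, with all subsets of $W_w$ in $H_w$, and with $\mu_w(\{w_i\})=\lambda_i$. We call this \emph{adding a root}. The old worlds keep their probability spaces and hence satisfy the same formulas as before, so the new model is measurable.

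We turn to linear systems. Let $V\subseteq\Int^d$ be finite and let $I\subseteq\{1,\dots,d\}$. Call $(V,I)$ \emph{feasible} if there are real weights $\lambda_{\vc a}\geq0$ such that $\vc y=\sum_{\vc a\in V}\lambda_{\vc a}\vc a$ satisfies
\[
y_j\geq0\ \text{ for } j\in I,\qquad y_j<0\ \text{ for } j\notin I .
\]

\begin{theorem}\label{thm:linear}
Let $V\subseteq\{-K,\dots,K\}^d$ with $K\geq1$, and let $I\subseteq\{1,\dots,d\}$.
\begin{enumerate}[label=(\arabic*)]
\item If $(V,I)$ is feasible, then the weights can be chosen in $\Nat=\{0,1,\dots\}$.
\item Given $d$, $K$, $I$ and a membership test for $V$, feasibility can be decided in space polynomial in $d+\log K$, plus the space for one membership test.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The conditions on the weights are finitely many homogeneous linear inequalities with integer coefficients. Fix a solution. The inequalities that are tight there, read as equations, define a subspace with a rational basis. The other inequalities hold strictly, so every sufficiently close rational point of this subspace is also a solution. Take such a point and clear its denominators.

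(2) Let $V'$ consist of $V$, the negated unit vectors $-\vc e_j$ for $j\in I$, and the unit vectors $\vc e_j$ for $j\notin I$. Put $\vc b=-\sum_{j\notin I}\vc e_j$. An integer vector has the signs required of $\vc y$ exactly when adding copies of these extra vectors can turn it into $\vc b$. So, by (1), $(V,I)$ is feasible iff
\[
\vc b=\sum_{\vc a\in V'}k_{\vc a}\,\vc a\qquad\text{for some } k_{\vc a}\in\Nat .
\]
Given such a sum, assign the time $i/k_{\vc a}$ to the $i$-th copy of $\vc a$, for $1\leq i\leq k_{\vc a}$. Add the vectors in order of time, breaking ties arbitrarily. Just after a vector with time $\theta$ has been added, each $\vc a$ has been used between $\theta k_{\vc a}-1$ and $\theta k_{\vc a}$ times. Hence the partial sum differs from $\theta\vc b$ by at most $K|V'|$ in each coordinate. All partial sums therefore lie in $\{-R,\dots,R\}^d$, where $R=1+K(2K+1)^d$.

Consider the graph on $\{-R,\dots,R\}^d$ with an edge from $\vc z$ to $\vc z'$ whenever $\vc z'-\vc z\in V'$. We have shown that feasibility gives a path from $\vc 0$ to $\vc b$. Conversely, such a path writes $\vc b$ as a sum of vectors from $V'$. A vertex takes $O(d^2\log(2K+1))$ bits, so Savitch's theorem applies.
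\end{proof}

\begin{theorem}\label{thm:hard}
Satisfiability of $\LPPOne$-formulas is $\pspace$-hard.
\end{theorem}

\begin{proof}
Write $\Box$ for $P_{\geq1}$ and $\Diamond$ for $\lnot\Box\lnot$. Let $C=C_1\land\dots\land C_k$ and $\circ\in\{\land,\lor\}$. The formula
\begin{equation}\label{eq:step}
\Box C_1\land\dots\land\Box C_k\land(\Diamond D\circ\Diamond D')
\end{equation}
is satisfiable iff both (when $\circ$ is $\land$) or at least one (when $\circ$ is $\lor$) of $C\land D$ and $C\land D'$ are satisfiable. Indeed, if $\Diamond D$ and all $\Box C_i$ hold at $w$, then $[D]_w$ has positive measure and is not covered by the null sets $[\lnot C_1]_w,\dots,[\lnot C_k]_w$. The same goes for $D'$. For the converse, add a root with equal weights on the one or two witnesses.

Given a closed formula $Q_1p_1\cdots Q_mp_m\,\varphi$, let $\circ_i$ be $\land$ if $Q_i=\forall$ and $\lor$ otherwise. Define
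\[
F_m=\varphi,\qquad
F_{i-1}=\Box F_i\land\bigl(\Diamond\Box^{m-i}p_i\ \circ_i\ \Diamond\Box^{m-i}\lnot p_i\bigr).
\]
We claim that, for all literals $L_j\in\{p_j,\lnot p_j\}$, the formula
\[
G(L_1,\dots,L_i)=F_i\land\Box^{m-i}L_1\land\dots\land\Box^{m-i}L_i
\]
is satisfiable iff $Q_{i+1}p_{i+1}\cdots Q_mp_m\,\varphi$ holds when $L_1,\dots,L_i$ are made true. This is clear for $i=m$. Up to the order of its conjuncts, $G(L_1,\dots,L_{i-1})$ has the form~\eqref{eq:step}, with $C\land D=G(L_1,\dots,L_{i-1},p_i)$ and $C\land D'=G(L_1,\dots,L_{i-1},\lnot p_i)$. So the claim for $i$ implies the claim for $i-1$. For $i=0$ it says that $F_0$, which is computable in polynomial time, is satisfiable iff the given formula is true.
\end{proof}

\section{Adding Justification Terms}\label{sec:just}

Terms are built from constants $c$ and variables $x$ by $t::=c\mid x\mid (t\cdot t)\mid{!t}$. We write ${!^n}c$ for $c$ preceded by $n$ copies of $!$. The language of $\PPJ$ extends that of $\LPPOne$ by the clause $A::=t:A$. An \emph{axiom} is an instance, in this language, of a schema from Table~\ref{tab:ax} or of
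\[
(\J)\qquad t:(A\to B)\to(u:A\to (t\cdot u):B).
\]

\begin{definition}[Evidence Function]
An \emph{evidence function} $\evid$ maps terms to sets of $\PPJ$-formulas in such a way that:
\begin{enumerate}
\item if $C\to D\in\evid(t)$ and $C\in\evid(u)$, then $D\in\evid(t\cdot u)$;
\item for every constant $c$, axiom $C$ and $n\in\Nat$, the set $\evid({!^n}c)$ contains ${!^{n-1}}c:\cdots:{!c}:c:C$, which for $n=0$ means $C$.
\end{enumerate}
\end{definition}

A model for $\PPJ$ has in addition an evidence function $\evid_w$ at each world, and $M,w\models t:A$ iff $A\in\evid_w(t)$. Measurability and satisfiability are defined as before. In our two model constructions the new world may carry any evidence function, for example the one that maps each term to the set of all formulas. Hence the proof of Theorem~\ref{thm:hard} applies unchanged to $\PPJ$.

To describe the axioms uniformly we use \emph{unknowns} of three sorts, ranging over formulas, terms and numbers in $\Rat\cap[0,1]$. (Atomic propositions and the variables $x$ are fixed symbols, not unknowns.) Split $\mathsf{(DIS)}$ into the cases $r+s\leq1$ and $r+s\geq1$, expand all abbreviations, and name each compound or constant subscript by a new unknown. The axioms are then exactly the instances of finitely many \emph{patterns}. A pattern is a compound expression in unknowns, together with linear equations and inequalities on the number unknowns. For example, $\mathsf{(WE)}$ becomes $P_{\geq r'}\lnot X\to\lnot P_{\geq s}X$ with $r+r'=1$ and $r<s$.

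\begin{theorem}\label{thm:evidence}
Given finite sets $\Gamma$ and $\Delta$ of formulas of the form $t:B$, one can decide in polynomial space whether some evidence function makes all members of $\Gamma$ true and all members of $\Delta$ false.
\end{theorem}

\begin{proof}
A \emph{derivation} is a finite tree whose inner nodes infer $(t\cdot u):D$ from $t:(C\to D)$ and $u:C$, and whose leaves belong to $\Gamma$ or have the form ${!^n}c:\cdots:c:C$ with $C$ an axiom. Every evidence function that makes $\Gamma$ true makes all derivable formulas true. Moreover, $t\mapsto\{B\mid t:B\text{ is derivable}\}$ is such a function. So the answer is positive iff no member of $\Delta$ is derivable, and it suffices to decide whether a given $t:B$ is derivable.

The \emph{outline} of a derivation retains the tree, the outermost term at each node, and the member of $\Gamma$ or the pattern used at each leaf. For a derivation of $t:B$ this tree is a top part of the parse tree of $t$, so we can try all possible outlines in polynomial space. Fix one and give each node $\nu$ an unknown $X_\nu$ for its missing formula. The outline comes from a derivation of $t:B$ iff the following system is solvable:
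\begin{itemize}[itemsep=0pt]
\item $X_\nu=B$, if $\nu$ is the root;
\item $X_{\nu'}=(X_{\nu''}\to X_\nu)$, if $\nu$ has the premises $\nu'$ and $\nu''$, in this order;
\item $X_\nu=C$, if $\nu$ is a leaf that uses the member $u:C$ of $\Gamma$;
\item $X_\nu={!^{n-1}}c:\cdots:c:S$, together with the linear conditions of $S$, if $\nu$ is a leaf with term ${!^n}c$ that uses a pattern and $S$ is a copy of that pattern with fresh unknowns.
\end{itemize}
Name the subexpressions of the right sides, including numerals, by further unknowns. This gives an equivalent system of polynomial size. It consists of linear conditions on number unknowns and of \emph{flat equations} $X=f(Y_1,\dots,Y_k)$. Here the $Y_i$ are unknowns and $f$ is a single symbol: one of $\lnot$, $\land$, $:$, $\cdot$, $!$, $P_{\geq}$, or, with $k=0$, an atomic proposition, a constant or a variable. We regard $P_{\geq}$ as taking a number and a formula.

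This system is solvable iff we can identify some unknowns of equal sort so that
\begin{enumerate}[label=(\roman*), itemsep=0pt]
\item no unknown is the left side of two different flat equations;
\item the relation ``$Y$ occurs on the right of the flat equation for $X$'' has no cycle;
\item the linear conditions have a solution in $\Rat\cap[0,1]$.
\end{enumerate}
Indeed, given a solution, identify the unknowns that have equal values. Then (i) holds because formulas and terms are uniquely readable, (ii) holds because the value of $Y$ is a proper part of the value of $X$, and (iii) is immediate. Conversely, choose the numbers by (iii) and give arbitrary values to the other unknowns that are not left sides. By (i) and (ii), the flat equations then define the remaining unknowns one after another.

We try all identifications, without ever computing the values of the unknowns. Conditions (i) and (ii) can be checked in polynomial time. For (iii), write the number unknowns as $z_i/z_0$ with $z_0>0$ and $0\leq z_i\leq z_0$, clear denominators, and split each equation into two inequalities. We obtain conditions $g(\vc z)\geq0$ or $g(\vc z)<0$ on a non-negative vector $\vc z$, where the $g$ are integer linear forms of polynomial size. Theorem~\ref{thm:linear}, with $V$ the set of columns of their matrix, decides in polynomial space whether there is a solution. By part (1) of that theorem, if there is one then there is a rational one.
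\end{proof}

\section{The Recursive Procedure}

Every formula $A$ is built with $\lnot$ and $\land$ from formulas of the forms $p$, $t:B$ and $P_{\geq s}B$, which we call its \emph{components}. The \emph{depth} of $A$ is the nesting depth of its probabilistic operators.

The procedure $\Sat(A)$ works as follows. Let $P_{\geq s_1}B_1,\dots,P_{\geq s_m}B_m$ be the distinct probabilistic components of $A$, and let $q_j\geq1$ be the denominator of $s_j$. Suppose that $m>0$. For $\sigma\in\{0,1\}^m$, let $B_\sigma$ be the conjunction of the $B_j$ with $\sigma_j=1$ and the $\lnot B_j$ with $\sigma_j=0$. Put
\[
\vc a_\sigma=\bigl(q_1(\sigma_1-s_1),\ \dots,\ q_m(\sigma_m-s_m),\ -1\bigr)\in\Int^{m+1},
\qquad
V=\{\vc a_\sigma\mid\Sat(B_\sigma)\text{ accepts}\}.
\]
For any $m\geq0$, the procedure accepts iff some truth assignment $\alpha$ to the components makes $A$ true and passes two tests:
\begin{enumerate}[label=(\alph*)]
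\item some evidence function gives each component $t:B$ the truth value $\alpha(t:B)$;
\item if $m>0$, then $(V,I)$ is feasible, where $I=\{j\leq m\mid\alpha(P_{\geq s_j}B_j)=\true\}$.
\end{enumerate}
Each $B_\sigma$ has smaller depth than $A$, so the recursion is well founded.

\begin{theorem}\label{thm:correct}
For every $\PPJ$-formula $A$, $\Sat(A)$ accepts iff $A$ is satisfiable.
\end{theorem}

\begin{proof}
We use induction on the depth. Suppose first that $m>0$. The condition on the last coordinate in (b) says that the weights have a positive sum, which we may scale to $1$. By the induction hypothesis, (b) therefore says that there is a probability distribution $\lambda$ on $\{\sigma\mid B_\sigma\text{ is satisfiable}\}$ such that
\begin{equation}\label{eq:prob}
\sum_{\sigma:\,\sigma_j=1}\lambda_\sigma\geq s_j\iff\alpha(P_{\geq s_j}B_j)=\true
\qquad(j=1,\dots,m).
\end{equation}

Let $A$ hold at a world $w$ of a measurable model, and let $\alpha$ record the truth values of the components at $w$. Then $\evid_w$ witnesses (a). If $m>0$, the sets $[B_\sigma]_w$ are disjoint and cover $W_w$. They are empty for unsatisfiable $B_\sigma$, and those with $\sigma_j=1$ have union $[B_j]_w$. So $\lambda_\sigma=\mu_w([B_\sigma]_w)$ satisfies~\eqref{eq:prob}, and the procedure accepts.

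Conversely, let $\alpha$ make $A$ true and pass both tests. Equip a new world with a valuation that agrees with $\alpha$ and with the evidence function from (a). If $m=0$, take the model with this single world. Otherwise choose a witness for each satisfiable $B_\sigma$, and add the new world as a root that gives this witness the weight $\lambda_\sigma$. By (a) and~\eqref{eq:prob}, the components take the values prescribed by $\alpha$ at the new world. Hence $A$ holds there.
\end{proof}

\begin{theorem}[Kokkinis~\cite{kok17}]
Deciding whether a $\PPJ$-formula is satisfiable in a measurable model is $\pspace$-complete.
\end{theorem}

\begin{proof}
Hardness is Theorem~\ref{thm:hard}, whose proof applies to $\PPJ$ as noted in Section~\ref{sec:just}. By Theorem~\ref{thm:correct} it remains to run $\Sat$ in polynomial space.

Let the input have length $n$. By induction along the recursion, every call is made on a conjunction of at most $n$ subformulas of the input, possibly negated, because the components of such a conjunction are again subformulas of the input. A call tries the assignments $\alpha$ one at a time. It decides (a) by Theorem~\ref{thm:evidence}. It decides (b) by Theorem~\ref{thm:linear}, with $d=m+1\leq n+1$ and $K=\max_jq_j\leq2^n$. To test whether a vector lies in $V$, it looks for the $\sigma$ for which $\vc a_\sigma$ is that vector and, if there is one, calls $\Sat(B_\sigma)$. So each call needs space polynomial in $n$, plus reusable space for one recursive call. The recursion has depth at most $n$, and the total space is polynomial.
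\end{proof}

\begin{thebibliography}{99}

\bibitem{art}
S.~N. Artemov. Explicit provability and constructive semantics. \emph{Bulletin of Symbolic Logic}, 7(1):1--36, 2001.

\bibitem{ew}
F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. arXiv:1707.00481, 2017.

\bibitem{fh}
R.~Fagin and J.~Y. Halpern. Reasoning about knowledge and probability. \emph{Journal of the ACM}, 41(2):340--367, 1994.

\bibitem{kok16}
I.~Kokkinis. \emph{Uncertain Reasoning in Justification Logic}. PhD thesis, University of Bern, 2016.

\bibitem{kok17}
I.~Kokkinis. The complexity of probabilistic justification logic. arXiv:1708.04100, 2017.

\bibitem{kok18}
I.~Kokkinis. The complexity of satisfiability in non-iterated and iterated probabilistic logics. arXiv:1712.00810, 2017.

\bibitem{kos}
I.~Kokkinis, Z.~Ognjanovi\'c, and T.~Studer. Probabilistic justification logic. In \emph{Logical Foundations of Computer Science}, LNCS 9537, pages 174--186. Springer, 2016.

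\bibitem{kru}
N.~V. Krupski. On the complexity of the reflected logic of proofs. \emph{Theoretical Computer Science}, 357:136--142, 2006.

\bibitem{kuz}
R.~Kuznets. On the complexity of explicit modal logics. In \emph{Computer Science Logic}, LNCS 1862, pages 371--383. Springer, 2000.

\bibitem{lad}
R.~E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing}, 6(3):467--480, 1977.

\bibitem{mkr}
A.~Mkrtychev. Models for the logic of proofs. In \emph{Logical Foundations of Computer Science}, LNCS 1234, pages 266--275. Springer, 1997.

\bibitem{orm}
Z.~Ognjanovi\'c, M.~Ra\v{s}kovi\'c, and Z.~Markovi\'c. Probability logics. \emph{Zbornik radova, subseries Logic in Computer Science}, 12(20):35--111, 2009.

\bibitem{pw}
M.~S. Paterson and M.~N. Wegman. Linear unification. \emph{Journal of Computer and System Sciences}, 16(2):158--167, 1978.

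\bibitem{rw}
L.~Rohwedder and K.~W\k{e}grzycki. Space-efficient algorithm for integer programming with few constraints. arXiv:2409.03681, 2024.

\bibitem{sav}
W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{ss}
M.~Schmidt-Schau{\ss} and G.~Smolka. Attributive concept descriptions with complements. \emph{Artificial Intelligence}, 48(1):1--26, 1991.

\bibitem{sp}
L.~Schr\"oder and D.~Pattinson. Shallow models for non-iterative modal logics. arXiv:0802.0116, 2008.

\bibitem{sm}
L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proceedings of the 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem{tob}
S.~Tobies. PSPACE reasoning for graded modal logics. \emph{Journal of Logic and Computation}, 11(1):85--106, 2001.

\end{thebibliography}

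\end{document}
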